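# Approximating Maximum Defective Cliques for All $k$ in Graphs of Small Clique-Core Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-defective clique is a vertex set that misses at most $k$ edges. Dai, Li, Cui and Wang observed that a largest one can be found quickly, even for large $k$, when the clique number of the graph is close to its degeneracy $\delta$. We ask whether a theorem that holds for all $k$ lies behind this observation. Let $\kappa$ be the maximum size of a $k$-defective clique in an $n$-vertex graph, and let $g=\max\{0,\delta+1-\kappa\}$. We give two deterministic approximation schemes whose time bounds do not depend on $k$. The first finds at least $\kappa$ vertices that miss at most $(1+\varepsilon)k$ edges, in time $(2/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$. The second finds a $k$-defective clique with at least $\kappa-\varepsilon\sqrt k$ vertices, in time $((g+2)/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$. As a consequence, minimizing the number of missing edges among $s$-vertex subgraphs has a polynomial-time approximation scheme whenever $s\ge\delta-O(\log n)$. We also solve the problem exactly in time $2^g\binom{g+k}{k}n^{O(1+\sqrt k)}$. Approximation is necessary even when $g=0$. Unless P = NP, no polynomial-time algorithm achieves $\varepsilon=k^{-\eta}$ for a fixed $\eta>0$. Unless FPT = W[1], $\varepsilon$ cannot be removed from the exponent of $n$.

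**Additional Key Words and Phrases:** Cohesive subgraph search, $k$-defective clique, degeneracy, approximation scheme

## 1 Introduction

Communities in networks are seldom perfect cliques, partly because the data are incomplete. The $k$-defective clique of Yu et al. [20] allows for this by tolerating $k$ missing edges. Finding a largest one is NP-hard, yet branch-and-bound solvers now handle graphs with millions of edges [6, 7, 16, 19].

For ordinary cliques, there is an explanation of such success. Walteros and Buchanan [18] showed that a maximum clique can be found in time exponential only in the *clique-core gap* $\delta+1-\omega$, where $\delta$ is the degeneracy and $\omega$ is the clique number. Dai et al. [7, Exp-1 and Exp-7] report a similar effect for defective cliques, with an additional feature. Their solver MDC is fast when $\delta-\omega$ is small, and it stays fast as $k$ grows.

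The known bounds do not account for this feature (Table 1). Chang [6] gave a bound in terms of a degeneracy gap, but it contains the factor $(\delta\Delta)^{k+2}$, where $\Delta$ is the maximum degree. Koana et al. [11] obtained an exponent $O(\sqrt k)$, at the price of a factor exponential in $\delta\sqrt k$. None of these bounds is polynomial for unbounded $k$, even when the gap is zero. This leads to our question.

> *Does a small clique-core gap make the maximum $k$-defective clique problem tractable for all $k$ at once?*

**Table 1.** Time bounds. Here $m$ is the number of edges, $O^*$ hides polynomial factors, and $\gamma_k,\lambda_k<2$ tend to 2 as $k$ grows.

| Algorithm | Time | Output |
|---|---|---|
| MDC [7], BBRes [19] | $O(m\gamma_k^n)$, $O^*(\lambda_k^n)$ | exact |
| DnBk [16] | $O^*((\delta\Delta)^{2k}1.2^{\delta})$ | exact if $\kappa\ge k+2$ |
| kDC-two [6] | $O^*((\delta\Delta)^{k+2}(k+1)^{\delta+k+1-\kappa})$ | exact if $\kappa\ge k+2$ |
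| Koana et al. [11] | $2^{O(\delta\sqrt k)}n^{O(\sqrt k)}$ | exact |
| Theorem 4.1 | $2^g\binom{g+k}{k}n^{O(1+\sqrt k)}$ | exact |
| Theorem 4.2 | $(2/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$ | size $\ge\kappa$, at most $(1+\varepsilon)k$ missing edges |
| Theorem 4.4 | $((g+2)/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$ | size $\ge\kappa-\varepsilon\sqrt k$, at most $k$ missing edges |

**Contribution.** We show that the answer is yes for approximation and, unless P = NP, no for exact search. Our parameter $g=\max\{0,\delta+1-\kappa\}$ never exceeds the clique-core gap.

*A gap-based search framework.* An optimal solution differs in $O(g+\sqrt k)$ vertices from the forward neighborhood of one of its vertices. The change in the number of missing edges is a quadratic function of the exchanged vertices. Our main structural result is that the degeneracy makes this function sparse on the optimal exchange. A number of sampled vertices depending only on $\varepsilon$ then suffices to optimize it approximately.

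*Approximation schemes for all $k$.* We obtain the last three rows of Table 1. For fixed $\varepsilon$ and $g=O(\log n)$, the first scheme runs in polynomial time for every $k$. To our knowledge, no approximation scheme for unbounded $k$ was known under a bound on the gap, even for gap zero.

*Hardness at gap zero.* Even if $\omega=\delta+1$, $\kappa\ge k+2$, and both relaxations are allowed together, polynomial time cannot achieve accuracy $\varepsilon=k^{-\eta}$ unless P = NP. Thus the power of $k$ in each error term is optimal. Time $f(1/\varepsilon)n^{O(1)}$ is impossible unless FPT = W[1].

These results are theoretical. The constants in our exponents are large, and we report no experiments.

## 2 Problem Definition

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. For $A\subseteq V$, let $\overline e(A)$ be the number of missing edges in $G[A]$. For disjoint $A$ and $B$, let $\overline e(A,B)$ be the number of missing edges between them. We write $d_u(A)$ and $\overline d_u(A)$ for the numbers of neighbors and non-neighbors of $u$ in $A\setminus\{u\}$. Unlike [7], we do not count $u$ as its own non-neighbor.

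Fix a degeneracy ordering of $G$, in which every vertex has at most $\delta$ later neighbors. Let $N^+[v]$ consist of $v$ and its later neighbors, so that $|N^+[v]|\le\delta+1$.

*Definition 1 ($k$-defective clique [20]). A set $S\subseteq V$ is a $k$-defective clique if $\overline e(S)\le k$. The maximum size of such a set is $\kappa$, and the gap is $g=\max\{0,\delta+1-\kappa\}$.*

We assume $k\le\binom n2$, so that $2k+2\le n^2$. Accuracies $\varepsilon\in(0,1]$ are rational, and we ignore factors polynomial in their encoding length.

We use two known tools. For $\xi\in[0,1]^V$, let $F(\xi)=\sum\xi_u\xi_w$, where the sum is over the missing edges $\{u,w\}$ of $G$.

*Property 1 (Pipage rounding [1]). From a rational $\xi\in[0,1]^V$, one can compute in polynomial time a vector $\xi'\in[0,1]^V$ that has the same coordinate sum, has at most one fractional coordinate, and satisfies $F(\xi')\le F(\xi)$.*

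Indeed, when mass is shifted between two fractional coordinates, $F$ is a concave function of the amount shifted. So one of the two extreme shifts does not increase $F$, and it makes a coordinate integral.

*Property 2 (Partial vertex cover [3, 5]). Given $U\subseteq V$ and $k$, one can find in polynomial time a set $X\subseteq U$ with $\overline e(U\setminus X)\le k$ whose size is at most twice the minimum possible.*

*Example 1. Join a clique on $c$ vertices to an independent set on $j\ge2$ vertices, and let $k=\binom j2$. Then $\delta=c$, $\omega=c+1$ and $\kappa=c+j$. The gap is zero, but every clique and every set $N^+[v]$ has at most $\kappa-\sqrt{2k}+1$ vertices. An error of $\varepsilon\sqrt k$ therefore requires a search outside the forward neighborhoods.*

**Problem definition.** Given $G$, $k$ and $\varepsilon$, find either a set of at least $\kappa$ vertices with at most $(1+\varepsilon)k$ missing edges, or a $k$-defective clique with at least $\kappa-\varepsilon\sqrt k$ vertices. We treat both versions. The algorithms are not given $\kappa$ or $g$.

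## 3 A Gap-Based Search Framework

Both versions reduce to a search for a set of prescribed size whose missing edges are either few or well spread.

*Definition 2 (Width). A set $S$ has width at most $\rho$ if (a) $\overline e(S)\le\rho^2/2$, or (b) $\overline d_u(S)\le\rho$ for all $u\in S$.*

Every $k$-defective clique has width at most $\lceil\sqrt{2k}\rceil$. An *instance* is a tuple $(G,s,k,\rho)$ with integers $1\le s\le n$ and $0\le\rho\le n$. A *witness* is an $s$-vertex $k$-defective clique of width at most $\rho$. Throughout this section,
$$h=\max\{0,\delta+1-s\}.$$

### 3.1 Anchors and Exact Search

A set $T$ is an *anchor* of a witness $S$ if $|T|\le\delta+1$ and $|S\setminus T|\le\rho$. In that case
$$|T\setminus S|=|T|-s+|S\setminus T|\le h+\rho. \tag{1}$$

*Lemma 1. Every witness $S$ has an anchor of the form $N^+[v]$.*

*Proof.* List $S$ as $v_1,\dots,v_s$ in the degeneracy ordering, and let $a_i$ count the later non-neighbors of $v_i$ in $S$. Then $|S\setminus N^+[v_i]|=i-1+a_i$. In case (b), take $v=v_1$.

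In case (a), let $j=\min_i(i-1+a_i)$. Since $a_s=0$, we have $j\le s-1$. Moreover, $a_i\ge j-i+1$ for $i\le j$. Hence $j(j+1)/2\le\overline e(S)\le\rho^2/2$, which gives $j\le\rho$. □

*Lemma 2. Given $U\subseteq V$ and $p\ge0$, one can find a $k$-defective clique in $U$ with at least $|U|-p$ vertices, if one exists, in time $2^p\binom{p+k}{k}n^{O(1)}\le(2k+2)^pn^{O(1)}$.*

*Proof.* Choose an unmarked missing edge of the current set, and branch into deleting one endpoint, deleting the other, or marking the edge. Allow at most $p$ deletions and $k$ marks. Succeed when no unmarked missing edge remains.

Any success gives a valid set, and every valid set determines a successful branch. The number of leaves satisfies $\Lambda(p,k)\le2\Lambda(p-1,k)+\Lambda(p,k-1)$, with $\Lambda(0,k)\le 1$ and $\Lambda(p,0)\le2^p$. By induction it is at most $2^p\binom{p+k}{k}$. □

**Theorem 3.1.** *There is an algorithm with running time $2^h\binom{h+k}{k}n^{3\rho+O(1)}$ that finds an $s$-vertex $k$-defective clique whenever the instance has a witness.*

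*Proof.* For every $v$ and every set $Y$ of at most $\rho$ vertices, put $U=N^+[v]\cup Y$ and $p=|U|-s\le h+\rho$. If $p\ge0$, apply Lemma 2, and discard any surplus vertices from its output. By Lemma 1, some $U$ contains the witness.

Increasing $p$ by one multiplies $2^p\binom{p+k}{k}$ by at most $2k+2\le n^2$. This gives the stated time. □

### 3.2 Sparse Exchange Lists

The vertices outside an anchor may induce a graph of degeneracy comparable to $\delta$. The next lemma shows that those which are almost completely adjacent to the anchor induce a much sparser graph.

*Lemma 3. Let $T$ be an anchor of a witness $S$. Every nonempty $W\subseteq V\setminus T$ contains a vertex $u$ with*
$$d_u(W)\le2\overline d_u(T)+2h+4\rho.$$

*Proof.* We may assume $|W|>\rho$, since otherwise any $u$ will do. Put $B=S\cap T$ and $b=|B|\ge\delta+1-h-\rho$. Obtain $G'$ from $G[B\cup W]$ by adding all missing edges inside $B$.

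A $d$-degenerate graph on $b+|W|$ vertices has at most $\binom b2+d|W|$ edges. In case (a), we have added at most $\rho^2/2\le\rho|W|$ edges to a $\delta$-degenerate graph. In case (b), each vertex has gained at most $\rho$ neighbors, so $G'$ is $(\delta+\rho)$-degenerate. In both cases,
$$\binom b2+\sum_{u\in W}\Big(b-\overline d_u(B)+\tfrac12d_u(W)\Big)=|E(G')|\le\binom b2+(\delta+\rho)|W|.$$
So some $u\in W$ satisfies $\frac12d_u(W)\le\overline d_u(B)+\delta+\rho-b\le\overline d_u(T)+h+2\rho$. □

For any $T\subseteq V$, we compute an *exchange list* $A_u$ for each vertex $u$.

- Order $T$ by a degeneracy ordering of the complement of $G[T]$. For $u\in T$, let $A_u$ be the set of later non-neighbors of $u$ in $T$.
- Order $V\setminus T$ by repeatedly removing, from the remaining set $W$, a vertex that minimizes $d_u(W)-2\overline d_u(T)$. For $u\notin T$, let $A_u$ consist of the non-neighbors of $u$ in $T$ and the later neighbors of $u$ in $V\setminus T$.

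*Lemma 4. Let $X\subseteq T$, $Y\subseteq V\setminus T$ and $Z=X\cup Y$. Then*
$$\overline e(T\setminus X)=\overline e(T)-\sum_{u\in X}\big(\overline d_u(T)-|A_u\cap Z|\big), \tag{2}$$
$$\overline e((T\setminus X)\cup Y)=\overline e(T\setminus X)+\binom{|Y|}{2}+\sum_{u\in Y}\big(\overline d_u(T)-|A_u\cap Z|\big). \tag{3}$$

*Proof.* The sum of $|A_u\cap Z|$ over $u\in X$ is $\overline e(X)$. The sum over $u\in Y$ is $\overline e(X,Y)$ plus the number of edges of $G[Y]$. Both identities follow by counting missing edges. □

*Lemma 5. Let $T$ be an anchor of a witness $S$, and put $X=T\setminus S$ and $Y=S\setminus T$. Then $|A_u|\le|X|+\rho$ for all $u\in T$, and*
$$\sum_{u\in Y}|A_u|\le\rho\,(3|X|+2h+7\rho).$$

*Proof.* Every nonempty subset of $S$ contains a vertex with at most $\rho$ non-neighbors in that subset. This is immediate in case (b). In case (a), it holds because a graph of minimum degree $d$ has at least $d(d+1)/2$ edges. Hence the complement of $G[T]$ is $(|X|+\rho)$-degenerate, which proves the first claim.

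For $u\notin T$, Lemma 3 gives $|A_u|\le3\overline d_u(T)+2h+4\rho$. Since $|Y|\le\rho$, in both cases $\overline e(Y,S\cap T)\le\rho^2$. Therefore $\sum_{u\in Y}\overline d_u(T)\le\rho^2+\rho|X|$, and the second claim follows. □

### 3.3 Small Gap: Sampling and Linear Programming

Suppose that $h\le2\rho$. We apply Maurey's sampling argument, in the manner of Barman [4], to the exchange lists.

Fix $T$. Put $\sigma_u=-1$ for $u\in T$ and $\sigma_u=1$ otherwise. Define
$$c_u=\sigma_u\overline d_u(T),\qquad M_u=-\sigma_u\mathbf 1_{A_u},\qquad L(z)=\sum_u z_uM_u,\qquad q(z)=\langle c+L(z),z\rangle.$$
For $z\in[0,1]^V$, let $\xi(z)$ equal $1-z_u$ on $T$ and $z_u$ outside $T$. Then
$$F(\xi(z))=\overline e(T)+q(z)+\sum_{\{u,w\}\subseteq V\setminus T}z_uz_w. \tag{4}$$
Both sides are multilinear because $u\notin A_u$, and they agree on 0/1 vectors by Lemma 4.

Given an integer $y$, put $x=|T|-s+y$ and $D=x+y$. Let $P$ be the set of $z\in[0,1]^V$ whose coordinates sum to $x$ on $T$ and to $y$ outside $T$. Let $\|a\|_{(D)}$ be the sum of the $D$ largest absolute values of the coordinates of a vector $a$. For $z\in P$,
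$$|\langle a,z\rangle|\le\|a\|_{(D)}\le\sqrt D\,\|a\|_2. \tag{5}$$

**The LP step.** Given $T$, $y$ and vertices $u_1,\dots,u_t$, put $\ell=\frac Dt\sum_iM_{u_i}$. Find a minimizer $\hat z$ over $P$ of
$$\Phi(z)=\langle c+\ell,z\rangle+\|L(z)-\ell\|_{(D)}.$$
This is a linear program, since $\|a\|_{(D)}=\min_{\theta\ge0}\big(D\theta+\sum_u\max\{|a_u|-\theta,0\}\big)$. The coordinates of $\xi(\hat z)$ sum to $s$, so Property 1 rounds it to a set of $s$ vertices. Output that set.

*Lemma 6. Suppose $h\le2\rho$ and $\rho\ge8/\varepsilon$, and let $t=\lceil(92/\varepsilon)^2\rceil$. Let $T\ne S$ be an anchor of a witness $S$, and let $y=|S\setminus T|$. For some $u_1,\dots,u_t$, the output of the LP step has at most $k+\varepsilon\rho^2$ missing edges.*

*Proof.* Put $X=T\setminus S$, $Y=S\setminus T$ and $Z=X\cup Y$. Then $\mathbf 1_Z\in P$. By (1), $|X|\le3\rho$, so $1\le D=|Z|\le4\rho$. By Lemma 5,
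$$\sum_{u\in Z}|A_u|\le12\rho^2+20\rho^2=32\rho^2.$$

Draw $u_1,\dots,u_t$ independently and uniformly from $Z$. Then $\mathbb E\,\ell=L(\mathbf 1_Z)$, and
$$\mathbb E\,\|\ell-L(\mathbf 1_Z)\|_2^2\le\frac Dt\sum_{u\in Z}|A_u|\le\frac{128\rho^3}{t}.$$
By (5), some outcome satisfies $\|\ell-L(\mathbf 1_Z)\|_{(D)}\le23\rho^2/\sqrt t\le\varepsilon\rho^2/4$. Fix such an outcome.

Again by (5), every $z\in P$ satisfies $q(z)\le\Phi(z)\le q(z)+2\|L(z)-\ell\|_{(D)}$. Consequently,
$$q(\hat z)\le\Phi(\hat z)\le\Phi(\mathbf 1_Z)\le q(\mathbf 1_Z)+\varepsilon\rho^2/2.$$
The last sum in (4) equals $\binom y2$ at $\mathbf 1_Z$, and it is at most $y^2/2=\binom y2+y/2$ at $\hat z$. Hence
$$F(\xi(\hat z))\le\overline e(S)+\varepsilon\rho^2/2+\rho/2\le k+\varepsilon\rho^2.$$
Rounding does not increase $F$. □

### 3.4 Large Gap: Trimming and Pooling

When $h>2\rho$, the exchange may be too large for Lemma 6. We first trim the anchor until its unwanted vertices account for few missing edges. The trimming is a deterministic form of the familiar rule that deletes a random endpoint of a random missing edge [14, 17].

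*Lemma 7. Given $T_0\subseteq V$, an integer $0\le p\le 2n$ and a rational $\alpha>0$, one can compute in time $(8+8k/\alpha)^pn^{O(1)}$ a family $\mathcal F$ of subsets of $T_0$ with the following property. For every $k$-defective clique $B\subseteq T_0$ with $|T_0\setminus B|\le p$, some $T\in\mathcal F$ satisfies*
$$B\subseteq T\quad\text{and}\quad\overline e(T)\le\overline e(B)+\alpha.$$

*Proof.* Put $\beta=\alpha/(2k+2\alpha)$. We build weighted levels $0,\dots,p$. Level 0 consists of $T_0$ with weight 1.

Each set $T$ on level $i-1$ with $\overline e(T)>0$ passes the fraction $\overline d_u(T)/(2\overline e(T))$ of its weight to $T\setminus\{u\}$, for every $u\in T$. Level $i$ consists of the sets whose total received weight is at least $2^{-p}(\beta/2)^i$. Let $\mathcal F$ be the union of the levels.

Each level has total weight at most 1, so it has at most $(4/\beta)^p=(8+8k/\alpha)^p$ sets. The weights on level $i$ have common denominator $((n^2)!)^i$, so they have polynomial length. This proves the time bound.

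Call a set *good* if it contains $B$. Suppose that every good $T\in\mathcal F$ has $\overline e(T)>\overline e(B)+\alpha$. The fraction of its weight that such a set passes to good sets is
$$\sum_{u\in T\setminus B}\frac{\overline d_u(T)}{2\overline e(T)}\ge\frac{\overline e(T)-\overline e(B)}{2\overline e(T)}\ge\beta.$$

We claim that the good sets on level $i$ have total weight at least $(\beta/2)^i$. This holds for $i=0$. If it holds for $i-1$, the good sets receive weight at least $2(\beta/2)^i$. There are at most $2^p$ good subsets of $T_0$, so those that are discarded carry weight at most $(\beta/2)^i$. The claim follows.

The only possible good set on level $|T_0\setminus B|$ is $B$ itself. Thus $B\in\mathcal F$, which contradicts the supposition. □

After trimming, we guess the part of the exchange that lies in a small pool, and choose the rest greedily.

**The greedy step.** Given $T$, an integer $y$ and a set $Z_0$, put $\varphi(u)=\overline d_u(T)-|A_u\cap Z_0|$. Choose any set $X'$ of size $|T|-s+y$ with $Z_0\cap T\subseteq X'\subseteq T$. By sorting, choose a set $Y'$ of size $y$ with $Z_0\setminus T\subseteq Y'\subseteq V\setminus T$ that minimizes $\sum_{u\in Y'}\varphi(u)$. Output $(T\setminus X')\cup Y'$, which has $s$ vertices.

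*Lemma 8. Suppose $h>2\rho$ and $\rho\ge t:=8/\varepsilon$. Let $T$ be an anchor of a witness $S$ with $|T|<s$ and $\overline e(T)\le\overline e(S\cap T)+\varepsilon\rho^2/2$. Let $y=|S\setminus T|$. Then there are sets $R\subseteq V\setminus T$ and $Z_0\subseteq U:=\bigcup_{u\in R}A_u$ with*
$$|R|\le4t,\qquad|U|\le28th,\qquad|Z_0|\le h,$$
*for which the output of the greedy step has at most $k+\varepsilon\rho^2$ missing edges.*

*Proof.* Put $X=T\setminus S$, $Y=S\setminus T$ and $Z=X\cup Y$. Since $|T|<s$, we have $|X|<|Y|\le\rho$. Lemma 5 gives $\sum_{u\in Y}|A_u|\le\rho(10\rho+2h)\le7\rho h$.

Include each vertex of $Y$ in $R$ independently with probability $t/\rho$. Then $\mathbb E|R|\le t$ and $\mathbb E|U|\le7th$. Let
$$\lambda=\sum_{u\in Y}|(A_u\cap Z)\setminus U|,$$
and let $\nu_w$ be the number of $u\in Y$ with $w\in A_u$. The inequality $\nu(1-t/\rho)^\nu\le\rho/(et)$ gives
$$\mathbb E\lambda=\sum_{w\in Z}\nu_w(1-t/\rho)^{\nu_w}\le\frac{2\rho^2}{et}\le\frac{\rho^2}{t}.$$
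By Markov's inequality, with probability at least $1/4$ we have $|R|\le4t$, $|U|\le28th$ and $\lambda\le4\rho^2/t=\varepsilon\rho^2/2$ simultaneously. Fix such an $R$ and take $Z_0=Z\cap U$. Then $|Z_0|\le2\rho<h$.

The sets $X$ and $Y$ are admissible choices in the greedy step, so that step is well defined. Apply (3) to its output, using $Z_0\subseteq X'\cup Y'$ and $\overline e(T\setminus X')\le\overline e(T)$. This gives
$$\overline e((T\setminus X')\cup Y')\le\overline e(T)+\binom y2+\sum_{u\in Y'}\varphi(u)\le\overline e(S\cap T)+\frac{\varepsilon\rho^2}{2}+\binom y2+\sum_{u\in Y}\varphi(u).$$
By (3) applied to $S$, the right side equals $\overline e(S)+\varepsilon\rho^2/2+\lambda$. This is at most $k+\varepsilon\rho^2$. □

### 3.5 Implementation and Complexity Analysis

Algorithm 1 combines these techniques. To *test* a set means to return it if it has $s$ vertices and at most $k+\varepsilon\rho^2$ missing edges. Choices for which a step is undefined are skipped.

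**Algorithm 1:** Search$(G,s,k,\rho,\varepsilon)$

```
 1  if ρ < 8/ε then return the outcome of Theorem 3.1
 2  foreach v ∈ V do
 3      if h ≤ 2ρ then
 4          T ← N⁺[v];  t ← ⌈(92/ε)²⌉;  test T
 5          foreach y ∈ {0,…,ρ} and (u₁,…,u_t) ∈ V^t do
 6              test the output of the LP step
 7      else
 8          t ← 8/ε
 9          compute the family of Lemma 7 for T₀ = N⁺[v], p = h+ρ, α = ερ²/2
10          foreach T in this family do
11              if |T| ≥ s then test one s-vertex subset of T
12              else foreach R ⊆ V∖T with |R| ≤ 4t and |U| ≤ 28th do
13                  foreach Z₀ ⊆ U with |Z₀| ≤ h, and y ∈ {0,…,ρ} do
14                      test the output of the greedy step
15  return failure
```

**Theorem 3.2.** *Let $\rho\ge1$ and $K=(2+k/\rho^2)/\varepsilon$. Algorithm 1 either fails or returns $s$ vertices with at most $k+\varepsilon\rho^2$ missing edges. It does not fail if a witness exists. Its running time is $n^{O(1/\varepsilon^2)}$ if $h\le2\rho$, and $K^{O(h)}n^{O(1/\varepsilon)}$ otherwise.*

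*Proof.* Every returned set is valid. Let $S$ be a witness. Line 1 succeeds by Theorem 3.1 if it applies. Otherwise, consider the vertex $v$ given by Lemma 1. If $h\le2\rho$, then line 4 or Lemma 6 gives success.

If $h>2\rho$, apply Lemma 7 to $B=S\cap N^+[v]$, as (1) permits. The resulting set $T$ satisfies $S\cap T=B$, so it is again an anchor of $S$. It also satisfies $\overline e(T)\le\overline e(B)+\varepsilon\rho^2/2$. Line 11 succeeds if $|T|\ge s$, and Lemma 8 applies otherwise.

We now bound the time.

- Line 1 takes $(2k+2)^hn^{O(1/\varepsilon)}$ time. If $h\le2\rho$, the first factor is at most $n^{4\rho}=n^{O(1/\varepsilon)}$. In general it is $K^{O(h)}$, because $k\le64(k/\rho^2)/\varepsilon^2\le64K^2$.
- Lines 4–6 solve $n^{O(1/\varepsilon^2)}$ linear programs.
- In line 9 we have $p\le3h/2$ and $8+8k/\alpha\le16K$. There are $n^{O(1/\varepsilon)}$ choices of $R$, and for each of them at most $(28et)^h=K^{O(h)}$ choices of $Z_0$.

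These bounds hold whether or not a witness exists. □

## 4 The Proposed Algorithms

Put $r=\lceil\sqrt{2k}\rceil$, and note that $r\le2\sqrt k$. Each of the three algorithms tries $s=n,n-1,\dots$ and stops at its first success. We show that it succeeds at $s=\kappa$ if it has not stopped earlier. Thus every value of $s$ that is tried satisfies $\max\{0,\delta+1-s\}\le g$.

### 4.1 The Exact Algorithm

**Theorem 4.1.** *A maximum $k$-defective clique can be found in time $2^g\binom{g+k}{k}n^{O(1+\sqrt k)}$.*

*Proof.* Apply Theorem 3.1 with $\rho=r$. Every $s$-vertex $k$-defective clique is then a witness. □

### 4.2 Relaxing the Number of Missing Edges

**Theorem 4.2.** *For every $k$ and $\varepsilon\in(0,1]$, a set of at least $\kappa$ vertices with at most $(1+\varepsilon)k$ missing edges can be found deterministically in time $(2/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$.*

*Proof.* For $k=0$, use Theorem 4.1. Otherwise, call Search$(G,s,k,r,\varepsilon/4)$. Every $s$-vertex $k$-defective clique is a witness, and the allowed excess is $\varepsilon r^2/4\le\varepsilon k$. Since $k/r^2\le1/2$, the base in Theorem 3.2 satisfies $K\le10/\varepsilon$. □

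Let $\mu(s)$ be the least number of missing edges in an $s$-vertex subgraph. In general graphs, $\mu(s)$ cannot be approximated within any factor in polynomial time unless P = NP, since testing $\mu(s)=0$ is the clique problem. The situation changes once $s$ comes close to the degeneracy.

**Corollary 4.3.** *A set of $s$ vertices with at most $(1+\varepsilon)\mu(s)$ missing edges can be found in time $(2/\varepsilon)^{O(h)}n^{O(1/\varepsilon^2)}$, where $h=\max\{0,\delta+1-s\}$. This is a polynomial-time approximation scheme for $s\ge\delta-O(\log n)$.*

*Proof.* Keep $s$ fixed and try $k=0,1,2,\dots$, using Theorem 3.1 for $k=0$ and the call above for $k\ge1$. The first success occurs at some $k\le\mu(s)$. □

### 4.3 Relaxing the Size

To respect the budget $k$ exactly, we give up a few vertices of an optimal solution. Either this frees enough of the budget to pay for the error of Algorithm 1, or the remainder lies almost entirely in one forward neighborhood.

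**Theorem 4.4.** *For every $k$ and $\varepsilon\in(0,1]$, a $k$-defective clique with at least $\kappa-\varepsilon\sqrt k$ vertices can be found deterministically in time $((g+2)/\varepsilon)^{O(g)}n^{O(1/\varepsilon^2)}$.*

*Proof.* Put $a=\lfloor\varepsilon\sqrt k/5\rfloor$. If $a=0$, then $k<25/\varepsilon^2$, and Theorem 4.1 is fast enough. Otherwise $\varepsilon\sqrt k/10\le a\le r$.

For each $s$, success means finding a $k$-defective clique with at least $s-5a$ vertices. This is trivial if $s\le5a$. For larger $s$, put $g_s=\max\{0,\delta+1-s\}$ and perform both of the following steps.

1. For each integer $\rho\in[a,r]$ with $a\rho\le k$, call Search$(G,\,s-a,\,k-a\rho,\,\rho,\,a/\rho)$. Any returned set is $k$-defective, since the allowed excess is exactly $a\rho$.
2. For each $v$, search within $N^+[v]$. If $g_s\le a$, use Property 2. If $g_s>a$, use Lemma 2 with $p=|N^+[v]|-(s-2a)$, provided that $p\ge0$.

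*Correctness.* Let $S$ be a $k$-defective clique of size $s>5a$. Delete from it, $a$ times in succession, a vertex with the most non-neighbors in the current set. Let $S'$ be the remainder, and let $\tau=\max_{u\in S'}\overline d_u(S')$. Each deletion removed at least $\tau$ missing edges, so $\overline e(S')\le k-a\tau$.

If $\tau\ge a$, take $\rho=\min\{\tau,r\}$. Then $S'$ has width at most $\rho$ and $\overline e(S')\le k-a\rho$. It is therefore a witness for one of the calls in step 1.

If $\tau<a$, let $v$ be the first vertex of $S'$ in the degeneracy ordering, and put $B=S'\cap N^+[v]$. Then $|B|\ge s-2a$ and $|N^+[v]\setminus B|\le g_s+2a$. When $g_s>a$, Lemma 2 succeeds. When $g_s\le a$, Property 2 leaves at least
$$|N^+[v]|-2|N^+[v]\setminus B|=|B|-|N^+[v]\setminus B|\ge s-5a$$
vertices.

*Running time.* In step 1, the accuracy is $a/\rho\ge\varepsilon/20$. Also $k/\rho^2\le100/\varepsilon^2$, so $K=O(1/\varepsilon^3)$. The parameter $h$ of each call is at most $g_s+a$. The factor $K^{O(h)}$ arises only if $h>2\rho$, which forces $g_s>a$ and hence $h\le2g$.

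In step 2, Lemma 2 is used only if $g_s>a$. In that case $p\le g_s+2a\le3g$ and $k\le100g^2/\varepsilon^2$, so $(2k+2)^p=((g+2)/\varepsilon)^{O(g)}$. □

## 5 Hardness Results

Call a set an *$\varepsilon$-solution* if it has at least $\kappa-\varepsilon\sqrt k$ vertices and at most $(1+\varepsilon)k$ missing edges. The outputs of Theorems 4.2 and 4.4 are both $\varepsilon$-solutions, so a lower bound for this weaker task applies to both.

**Theorem 5.1.** *The following statements hold even for inputs with $\omega=\delta+1$, $k\ge1$ and $\kappa\ge k+2$.*

1. *Unless FPT = W[1], there is no computable $f$ such that an $\varepsilon$-solution can be found in time $f(1/\varepsilon)n^{O(1)}$, or an optimal solution in time $f(k)n^{O(1)}$.*
2. *Unless P = NP, there is no fixed $\eta>0$ such that a $k^{-\eta}$-solution can be found in polynomial time.*

*Proof.* We reduce from deciding whether a graph $H$ has a $t$-clique, which is NP-hard and W[1]-hard with parameter $t$ [8]. We may assume that $t\ge4$ and that $H$ has at least $t$ vertices and $\binom t2$ edges. The first step is the standard subdivision reduction for dense subgraphs (cf. [13]).

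*The base graph.* Obtain $G_0$ by subdividing each edge of $H$ once and adding a disjoint triangle. It has degeneracy 2 and clique number 3. Put
$$s=t+\binom t2,\qquad k_0=\binom s2-2\binom t2\ge1.$$
A $t$-clique of $H$, together with its subdivision vertices, is an $s$-vertex $k_0$-defective clique of $G_0$.

Conversely, consider such a set in $G_0$. Suppose it contains $i$ vertices of $H$, and $j$ subdivision vertices whose two neighbors are both in the set. It spans at most $s-i+j$ edges, so
$$j-i\ge\binom t2-t>0.$$
Since $j\le\binom i2$, this forces $i\ge t$. Since $i+j\le s$, it also forces $i\le t$. Hence $i=t$ and $j=\binom t2$, so $H$ has a $t$-clique.

*Amplification.* Replace every vertex of $G_0$ by a clique of $b$ vertices, and every edge by a complete bipartite graph. Call the result $G_1$, and put $k=b^2k_0$. Obtain $G$ by adding $k+2$ universal vertices. Then $G$ contains a clique of size $3b+k+2$ and has degeneracy at most $3b+k+1$. Thus $\omega=\delta+1$ and $\kappa\ge k+2$.

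If $H$ has a $t$-clique, then $\kappa\ge bs+k+2$.

Suppose that $H$ has no $t$-clique, and let $Q$ be a set of at least $bs-b/(2s)$ vertices of $G_1$. Let $\xi_u$ be the fraction of the copies of $u$ that lie in $Q$. Then $\overline e(Q)=b^2F(\xi)$, where $F$ is defined with respect to $G_0$.

Decrease coordinates of $\xi$ until their sum is $s-1/(2s)$, and apply Property 1. Neither operation increases $F$. The resulting vector has $s-1$ ones and one further nonzero coordinate, equal to $1-1/(2s)$. Raising this coordinate to 1 increases $F$ by less than $1/2$. It yields an $s$-vertex subset of $G_0$, which misses at least $k_0+1$ edges. Therefore
$$\overline e(Q)\ge k+b^2/2.$$

*Deciding the clique problem.* Let $\varepsilon\le1/(2s^2)$. Since $k_0\le s^2/2$, we have $\varepsilon\sqrt k\le b/(2s)$ and $\varepsilon k<b^2/2$. Consequently, an $\varepsilon$-solution has at least $bs+k+2-b/(2s)$ vertices if and only if $H$ has a $t$-clique.

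For statement 1, take $b=1$ and $\varepsilon=1/(2s^2)$. Both $k$ and $\varepsilon$ then depend only on $t$. For statement 2, take $b=\lceil(2s^2)^{1/(2\eta)}\rceil$. The construction has polynomial size, and $k^{-\eta}\le b^{-2\eta}\le1/(2s^2)$. □

**Remark.** The dependence on $g$ cannot be polynomial unless P = NP, because $k=0$ is the clique problem and $g\le n$. We do not claim that our particular dependence on $g$, or the exponent $O(1/\varepsilon^2)$, is optimal. None of our lower bounds uses the Exponential Time Hypothesis, whose refutation has been announced (see [15]).

## 6 Related Works

**Maximum defective clique search.** The branching algorithms in [7, 19] improve the base of a running time exponential in $n$. The algorithms in [9, 16] reduce that base further, with an overhead of $(\delta\Delta)^{\Theta(k)}$. The results closest to ours are those of Walteros and Buchanan [18], Chang [6] and Koana et al. [11]. The first reduces maximum clique to vertex cover within forward neighborhoods, and our anchors extend this idea. The second introduces a gap parameter for defective cliques. The third obtains the exponent $O(\sqrt k)$ by covering a solution with $O(\sqrt k)$ cliques. Theorem 4.1 keeps that exponent while confining the remaining exponential dependence to the gap. Deleting few vertices so as to leave few edges, as in Lemma 2, is the partial vertex cover problem, which is known to be fixed-parameter tractable in the two budgets together (see [12]).

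**Approximation of dense subgraphs.** Arora et al. [2] used exhaustive sampling and linear programming to obtain additive error $\varepsilon n^2$ for quadratic objectives. Karpinski and Schudy [10] obtained multiplicative schemes for a class of dense minimization problems. Barman [4] approximates the densest $s$-vertex subgraph within $\varepsilon s^2$ edges in time $n^{O(\log\Delta/\varepsilon^2)}$, and Section 3.3 follows his method. An error of $\varepsilon s^2$ can far exceed the number of missing edges in a large near-clique. Anchoring and Lemmas 3–5 allow us to reduce the error to $\varepsilon k$ and to remove $\Delta$ from the exponent. Lemmas 7 and 8 confine the cost of the gap to a single-exponential factor in Theorem 4.2.

## 7 Conclusion

A small clique-core gap makes maximum defective clique search tractable for all $k$, provided that one accepts either $\varepsilon k$ additional missing edges or $\varepsilon\sqrt k$ fewer vertices. Unless P = NP, neither error can be reduced by a fixed power of $k$ in polynomial time, even at gap zero. It remains open whether the exponent $O(1/\varepsilon^2)$ can be lowered, and whether the dependence on the gap in Theorem 4.4 can be made single-exponential.
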